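# Optimal Small-Loss Bounds for Supervised Contrastive Representation Learning under Non-IID Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised Contrastive Representation Learning (CRL) builds its training tuples from one pool of $N$ labeled points, so the tuples are dependent. The excess risk bounds of Hieu and Ledent (2025, 2026) for this setting decay like $N^{-1/2}$ and are informative only when $N$ exceeds the number of classes $R$. We show that their U-Statistic minimizer can overcome both limits. Let $k$ be the number of negatives, $d$ the complexity of the loss class and $L^*$ the best achievable risk. For balanced classes, the excess risk is $O(\sqrt{L^*d/N_*}+d/N_*)$ with $N_*=\min(N/k,N^2/R)$. For arbitrary class probabilities bounded away from one and $L^*=0$, it is $O((kd+\sqrt{dR})/N)$. In both cases, the sample complexity grows only like $\sqrt R$. We prove matching lower bounds, which for $L^*=0$ hold separately for every class distribution. Finally, we determine the minimax excess risk, up to absolute constants, jointly in $N$, $k$, $R$, $d$, $L^*$ and the largest class probability.

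## 1. Introduction

CRL trains a representation $f$ on tuples $T=(x,x^+,x_1^-,\dots,x_k^-)$. The anchor $x$ and the positive $x^+$ share a label, and the negatives carry other labels. A tuple is charged

$$\ell_f(T)=\ell\Big(\big\{f(x)^\top[f(x^+)-f(x_i^-)]\big\}_{i=1}^k\Big)$$

for a contrastive loss $\ell$, such as the hinge or logistic loss.

Early analyses assumed independent tuples (Arora et al., 2019; Lei et al., 2023). Hieu and Ledent (2025) allowed the tuples to reuse points from a labeled pool. For the minimizer of a U-Statistic, they proved an excess risk bound of order

$$\frac{K+\sqrt{\ln(R/\delta)}}{\sqrt{N\min(\rho_{\min}/2,\ \gamma/k)}}\tag{1}$$

with probability $1-\delta$. Here $K$ measures Rademacher complexity, $\rho_{\min}$ is the smallest class probability and $1-\gamma$ is the largest. Hieu and Ledent (2026) later replaced $1/\rho_{\min}$ by $R$, and designed a second estimator for which $R$ does not multiply $K$.

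These results control the uniform deviation between an empirical risk and its target. They therefore gain nothing when a good representation exists, and they say nothing when most classes are absent from the pool. We address both situations. Our contributions are as follows.

1. **A small-loss bound for the U-Statistic minimizer.** We prove an oracle inequality (Theorem 5.1) that implies (1), gives rates as fast as $1/N$, and can be informative for $N$ of order $\sqrt R$. It needs no knowledge of the class probabilities.
2. **The same bound under sub-sampling.** Training on $N$ random tuples preserves these rates (Theorem 5.3).
3. **Exact minimax rates.** We prove matching lower bounds for learners with values in the given function class. We also find the optimal rate at every value of $L^*$, including its logarithmic factor (Theorem 5.4).
4. **Applications.** We bound $d$ for linear maps and neural networks (Section 5.4).

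## 2. Related Work

**CRL with reused samples.** The closest works are Hieu and Ledent (2025, 2026), whose main bounds appear in Table 1. They rely on Hoeffding's (1963) representation of a U-Statistic as an average of independent sums, as used for ranking by Clémençon et al. (2008). The 2026 paper also splits the pool between positive pairs and negatives to construct auxiliary estimators. We use both ideas.

**Other analyses of CRL.** Lei et al. (2023) give data-dependent bounds for self-bounding losses with independent tuples. Alon et al. (2023) determine sample complexities for learning distances from labeled tuples. Li et al. (2026) and Whiteley (2026) use the structure of log-sum-exp losses to obtain bounds that do not grow with $k$. Our results cover every bounded loss, and in that generality the factor $k$ is necessary.

**Fast rates.** Small-loss bounds for independent data are classical; see Srebro et al. (2010). Our complexity measure and its symmetrization follow the offset method of Liang et al. (2015) and Zhivotovskiy and Hanneke (2018).

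**Large alphabets.** The $\sqrt R$ scale of label coincidences is familiar from uniformity testing (Paninski, 2008). It also appears in the analysis of same-class verifiers by Friedbaum et al. (2024). For the logarithmic factor in Theorem 5.4, we adapt the smoothed alternating weights of Orlitsky et al. (2016) and the moment matching method of Wu and Yang (2019).

## 3. Problem Formulation

### 3.1. Problem Set-up

Let $\mathcal C$ be a set of $R\ge2$ classes with distribution $\rho$, and let $\gamma=1-\max_c\rho(c)>0$. Write $\mathcal D_c$ for the law of an input in $\mathcal X$ given label $c$, and $\bar{\mathcal D}_c$ for its law given a label other than $c$. We rescale the loss so that $0\le\ell\le1$. For $f$ in a class $\mathcal F$, define

$$\mathrm L(f|c)=\mathbb E_{T\sim\mathcal D_c^2\otimes\bar{\mathcal D}_c^k}\,\ell_f(T),\qquad \mathrm L(f)=\sum_c\rho(c)\mathrm L(f|c).$$

Put $L^*=\inf_{f\in\mathcal F}\mathrm L(f)$ and $\mathrm{ER}(f)=\mathrm L(f)-L^*$. As usual, suprema are assumed measurable and empirical minimizers are assumed to exist. The letter $C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

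### 3.2. Empirical Risks

The pool $\mathcal S$ consists of $N\ge2$ i.i.d. labeled points, of which $N_c$ have label $c$. A *valid tuple for $c$* consists of two distinct points of class $c$ followed by $k$ distinct points of other classes. Let $\mathcal U_N(f|c)$ be the average of $\ell_f$ over these tuples, or $0$ if there are none. The estimator of Hieu and Ledent (2025) is

$$\widehat f_{\mathcal U}\in\arg\min_{f\in\mathcal F}\mathcal U_N(f),\qquad \mathcal U_N(f)=\sum_c\frac{N_c}N\,\mathcal U_N(f|c).$$

Its sub-sampled version $\widehat f_{\rm sub}$ minimizes the average loss over $M$ tuples, drawn independently given $\mathcal S$. Each draw selects a class that has a valid tuple, with probability proportional to $N_c$, and then a uniform valid tuple for it.

### 3.3. Complexity of the Loss Class

**Definition 3.1 (Offset Rademacher complexity).** For independent uniform signs $\sigma_j$, let

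$$\mathfrak D_N=\sup\ \mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{j=1}^{n}(s\sigma_j-s^2)\,\ell_f(T_j),$$

where the outer supremum is over $0\le n\le N$, $s\in[0,1]$ and $T_1,\dots,T_n\in\mathcal X^{k+2}$.

Throughout, $d$ is any number with $d\ge\max(1,\mathfrak D_N)$. For example, $\mathfrak D_N\le\ln|\mathcal F|$ (Proposition E.1).

**Remark 3.2.** Suppose that the empirical Rademacher complexity of the loss class is at most $K/\sqrt n$ on any $n\le N$ tuples. This is the assumption behind (1), with one constant for all tuples in place of class-wise constants. Both applications in Hieu and Ledent (2025) satisfy it, and Hieu and Ledent (2026) also take a worst case over tuples. The loss $(1+\ell)/2$ then has

$$\mathfrak D_N\le\sup_{s,n}\tfrac12\big(sK\sqrt n-s^2n\big)\le K^2/8.$$

This shift preserves the minimizers and halves the excess risk.

## 4. Proof Strategy

**Rescaling the empirical risk.** A point serves as an anchor only if another point shares its label. As a result, $\mathcal U_N$ discounts class $c$ by approximately

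$$w_c=1-e^{-N\rho(c)}.$$

When $N\ll R$, this bias can be of constant order. However, $\widehat f_{\mathcal U}$ also minimizes $A\,\mathcal U_N$ for every $A\ge1$. We compare $\mathrm L$ with $A\,\mathcal U_N$ from one side and choose $A$ in the analysis.

**Decoupling all classes at once.** We send each point to a pool of pairs with probability $2/3$, and otherwise to a pool of negatives. A class with $j$ points in the first pool receives the weight $j(1-(-1/2)^{j-1})$. Averaging over the split recovers exactly the class weights of $\mathcal U_N$. We cut the second pool into independent blocks, each of which supplies $k$ negatives for every class.

**Separating the two sources of error.** The pairs fluctuate at scale $d/N$ and the blocks at scale $kd/(\gamma N)$. Only the first is multiplied by $A$. This is why $k$ and $R$ enter our bounds in separate terms.

## 5. Main Results

**Notations and Settings.** Let $\Delta=kd/(\gamma N)$ and $w_{\max}=\max_cw_c$. For $A\ge1$, define

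$$L_A=\inf_{f\in\mathcal F}\sum_c\rho(c)Aw_c\,\mathrm L(f|c),\qquad \beta_A=\sum_c\rho(c)(1-Aw_c)_+,\qquad \frac1{\widetilde N_A}=\frac AN+\frac k{\gamma N}.$$

Note that $L_A\le AL^*$. We also use $N_*=\min(N/k,N^2/R)$ and

$$\Psi(\rho)=\inf_{A\ge1}\Big\{\frac{Ad}N+\sum_{c:\ \rho(c)\le1/(AN)}\rho(c)\Big\}.$$

### 5.1. Generalization Bound for the U-Statistic Minimizer

**Theorem 5.1.** For every data distribution and every $A\ge1$,

$$\mathbb E\,\mathrm L(\widehat f_{\mathcal U})\le L_A+\beta_A+C\big(\sqrt{L_A\Gamma}+\Gamma\big),\qquad\Gamma=\frac d{\widetilde N_A}.$$

For $\delta\in(0,1)$ and $q=\ln(e/\delta)$, the same bound holds for $\mathrm L(\widehat f_{\mathcal U})$ with probability at least $1-\delta$ if we take

$$\Gamma=\frac{d+q}{\widetilde N_A}+Aw_{\max}\frac{kq}{\gamma N}.$$

The last summand may be omitted when $L^*=0$.

Under the Rademacher assumption of Remark 3.2 alone, the choice $A=1$ gives

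$$\mathrm{ER}(\widehat f_{\mathcal U})\lesssim\sqrt{\frac{k(K^2+q)}{\gamma N}}+\sum_c\rho(c)e^{-N\rho(c)}$$

with probability at least $1-\delta$. The sum is at most $\min(e^{-N\rho_{\min}},R/N)$, so this implies (1). The main gains come from small $L^*$ and larger $A$.

**Corollary 5.2.**

(i) If $L^*=0$, then $\mathbb E\,\mathrm{ER}(\widehat f_{\mathcal U})\lesssim\Delta+\Psi(\rho)$.

(ii) If $\rho$ is uniform, then $\mathbb E\,\mathrm{ER}(\widehat f_{\mathcal U})\lesssim\sqrt{L^*d/N_*}+d/N_*$.

(iii) For every distribution,

$$\mathbb E\,\mathrm{ER}(\widehat f_{\mathcal U})\lesssim\sqrt{L^*\Delta}+\Delta+\frac{\sqrt{dR}}N+\min\Big\{\frac RN,\sqrt{\frac{L^*R}N}\Big\}.$$

Parts (i) and (ii) also hold with probability $1-\delta$, with $d+q$ in place of $d$.

For balanced classes, the effective sample size in (1) is of order $\min(N/k,N/R)$. Part (ii) raises it to $\min(N/k,N^2/R)$ for every value of $L^*$.

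For a long-tailed example, take $\rho(c)\propto c^{-2}$, $R\ge N$, $L^*=0$, and fixed $k$ and $d$. Part (i) with $A=N^{1/3}$ gives risk $O(N^{-2/3})$. This is smaller than the expected mass of the unseen classes, which is of order $N^{-1/2}$.

**Table 1.** Excess risk bounds when $\max_c\rho(c)\le1/2$. The first three rows omit logarithms and sample size conditions. The third also omits factors depending on the class-collision probability.

| Result | Setting | Bound |
|---|---|---|
| Hieu and Ledent (2025) | $\widehat f_{\mathcal U}$ | $K\sqrt{\max(k,1/\rho_{\min})/N}$ |
| Hieu and Ledent (2026) | $\widehat f_{\mathcal U}$ | $K\sqrt{\max(k,R)/N}$ |
| Hieu and Ledent (2026) | debiased estimator and risk | $K\sqrt{k/N}+\sqrt{R/N}+Rk/N$ |
| Corollary 5.2(ii) | $\widehat f_{\mathcal U}$, balanced classes | $\sqrt{L^*d/N_*}+d/N_*$ |
| Corollary 5.2(iii) | $\widehat f_{\mathcal U}$, $L^*\le d/N$ | $(kd+\sqrt{dR})/N$ |

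### 5.2. Generalization Bound for the Sub-sampled Risk Minimizer

**Theorem 5.3.** Theorem 5.1 holds for $\widehat f_{\rm sub}$ with $1/\widetilde N_A$ replaced by $1/\widetilde N_A+A/M$. In particular, Corollary 5.2 holds for $\widehat f_{\rm sub}$ whenever $M\ge N$.

### 5.3. Minimax Rates

Let $d\ge1$ be an integer, $L\in[0,1]$, and $\mathcal P$ a set of class distributions. Define

$$\mathfrak M(\mathcal P,L)=\sup_{(\mathcal X,\ell,\mathcal F):\ \mathfrak D_N\le d}\ \ \inf_{\widehat f}\ \ \sup_{\rho\in\mathcal P,\ (\mathcal D_c):\ L^*\le L}\mathbb E\,\mathrm{ER}(\widehat f).$$

The infimum is over all learners with values in $\mathcal F$. They may be randomized and may know $\mathcal P$ and $L$.

**Theorem 5.4.**

(i) For every $\rho$, $\ \mathfrak M(\{\rho\},0)\asymp\min\{1,\Delta+\Psi(\rho)\}$.

(ii) For uniform $\rho$, $\ \mathfrak M(\{\rho\},L)\asymp\min\{1,\sqrt{Ld/N_*}+d/N_*\}$.

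(iii) Fix $\gamma\in(0,1/2]$. Let $\mathcal P$ consist of all distributions on at most $R$ classes with $\max_c\rho(c)\le1-\gamma$, and put $\Lambda=\ln\big(e+\min(R,NL)/d\big)$. Then

$$\mathfrak M(\mathcal P,L)\asymp\min\Bigg\{1,\ \sqrt{\frac{Lkd}{\gamma N}}+\frac{kd}{\gamma N}+\frac{\sqrt{dR}}N+\min\Big(\frac R{N\Lambda},\sqrt{\frac{LR}{N\Lambda}}\Big)\Bigg\}.$$

All the lower bounds hold with the clipped hinge loss and $|\mathcal F|=2^d$.

Thus $\widehat f_{\mathcal U}$ is optimal in (i) and (ii), even against learners that know $\rho$. In (iii), it is optimal when $\min(R,NL)\lesssim d$ and is within a factor $\Lambda$ otherwise. Appendix C removes this factor with different class weights.

Part (iii) also separates two regimes. At $L=0$, excess risk $\epsilon$ (below an absolute constant) requires $\Theta((kd/\gamma+\sqrt{dR})/\epsilon)$ points. At $L=1$, the minimax excess risk stays bounded away from zero while $N\le R/\ln(e+R)$. Hence no distribution-free uniform deviation bound, for any estimator of $\mathrm L$, can yield the $\sqrt R$ rate.

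### 5.4. Bounds for Common Classes of Representation Functions

Assume $\|x\|_2\le b$ on $\mathcal X$. Appendix E proves the following estimates, which can be inserted into all the upper bounds above.

**Linear Functions.** Let $\mathcal F=\{x\mapsto Qx:\|Q^\top\|_{2,1}\le a,\ \|Q\|_{\rm op}\le s_0\}$. Let $\ell$ be the logistic loss $\ln(1+\sum_ie^{-v_i})$, divided by any $\mathcal M\ge1$ and clipped at $1$. Then one may take $d=\widetilde O(1+s_0^2a^2b^4)$. The notation hides logarithms of $N$, $k$, the norm bounds and the output dimension.

**Neural Networks.** Consider networks with $h$ layers and $\mathcal W$ weights. Layer $l$ has spectral norm at most $s_l$ and a $\xi_l$-Lipschitz activation that vanishes at $0$. Put $G=b\prod_l\xi_ls_l$. If $\ell$ is $\ell^\infty$-Lipschitz, one may take $d\lesssim\mathcal W\ln(e+NhG^2\,\mathrm{Lip}(\ell))$.

## 6. Conclusion & Future Work

With balanced classes or a sufficiently accurate representation, the U-Statistic minimizer needs a pool that grows only like the square root of the number of classes. Theorem 5.4 describes how this advantage disappears as $L^*$ grows under unknown imbalance.

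Our lower bounds concern learners with values in $\mathcal F$, and they take a worst case over losses and function classes. We have not determined the rates of learners that may leave $\mathcal F$. The estimator in Appendix C also uses $L$, $R$, $d$ and $\gamma$, and an adaptive version would be of interest.

## References

Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., and Yaroslavtsev, G. Optimal sample complexity of contrastive learning. arXiv:2312.00379, 2023.

Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., and Saunshi, N. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

Clémençon, S., Lugosi, G., and Vayatis, N. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

Friedbaum, J., Adiga, S., and Tandon, R. Fine-grained uncertainty quantification via collisions. arXiv:2411.12127, 2024.

Hieu, N. M. and Ledent, A. Generalization analysis for supervised contrastive representation learning under non-IID settings. *ICML*, 2025. arXiv:2505.04937.

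Hieu, N. M. and Ledent, A. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. *ICML*, 2026. arXiv:2605.07596.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Ledent, A., Mustafa, W., Lei, Y., and Kloft, M. Norm-based generalisation bounds for deep multi-class convolutional neural networks. *AAAI*, 2021.

Lei, Y., Yang, T., Ying, Y., and Zhou, D.-X. Generalization analysis for contrastive representation learning. *ICML*, 2023.

Li, Y., Wei, X., Yang, T., and Ying, Y. Statistical consistency and generalization of contrastive representation learning. *ICML*, 2026. arXiv:2605.02116.

Liang, T., Rakhlin, A., and Sridharan, K. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

Maurey, B. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

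Orlitsky, A., Suresh, A. T., and Wu, Y. Optimal prediction of the number of unseen species. *PNAS*, 113, 2016.

Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54, 2008.

Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

Whiteley, N. Similarity search generalisation in contrastive learning with InfoNCE loss. arXiv:2607.09405, 2026.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47, 2019.

Zhivotovskiy, N. and Hanneke, S. Localization of VC classes: beyond local Rademacher complexities. *Theoretical Computer Science*, 742, 2018.

## A. An Offset Deviation Inequality

For a process $X$ indexed by $\mathcal F$ and $q\ge1$, write

$$[X]_q=\big\|\big(\sup_fX(f)\big)_+\big\|_{L^q}.$$

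This functional is monotone, subadditive and positively homogeneous. By Jensen's inequality, taking a conditional expectation of $X$ does not increase it. Also, $\mathbb Ee^Y\le e^a$ with $a\ge0$ implies $\|Y_+\|_q\le a+q$, since $\mathbb P(Y>a+t)\le e^{-t}$.

**Lemma A.1 (Maurey, 1991; convex property $(\tau)$).** If $\sigma$ is uniform on $\{\pm1\}^n$ and $g:\mathbb R^n\to\mathbb R$ is convex, then

$$\mathbb E\exp\Big(\inf_y\big\{g(\sigma-y)+\|y\|_2^2/16\big\}\Big)\cdot\mathbb Ee^{-g(\sigma)}\le1.$$

**Lemma A.2.** Let $(\mu_j)$ be finitely many independent random measures on tuples, each of mass at most $1$. Put $Z(f)=\sum_j\mu_j(\ell_f)$ and $\bar\nu=\sum_j\mathbb P(\mu_j\ne0)$. For $\eta\in(0,1]$,

$$[\pm(Z-\mathbb EZ)-\eta\,\mathbb EZ]_q\le\frac{80}\eta\Big(\mathfrak D_N\Big(1+\frac{2\bar\nu}N\Big)+q\Big).$$

The same holds for $Z(f)=\sum_cP_c\,\mu_c(\ell_f)$ with fixed probability measures $\mu_c$, independent $P_c\sim\mathrm{Poi}(v_c)$, and $\bar\nu=\sum_cv_c$.

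**Proof.** Apply Lemma A.1 to $g(x)=\sup_f\sum_{j\le n}(sx_j-s^2)\ell_f(T_j)$. Use $\inf_y\{\|y\|^2/16-\langle y,v\rangle\}=-4\|v\|^2$, $\ell_f^2\le\ell_f$ and $\mathbb Ee^{-g}\ge e^{-\mathbb Eg}$. This gives

$$\mathbb E\exp\sup_f\sum_{j\le n}(s\sigma_j-5s^2)\ell_f(T_j)\le e^{\mathfrak D_n}.\tag{2}$$

Let $|t|\le1/2$, and let $\nu$ count the nonzero $\mu_j$. We claim that

$$\mathbb E\exp\sup_f\big\{t(Z-\mathbb EZ)-10t^2(Z+\mathbb EZ)\big\}\le\mathbb E\exp\sup_f\sum_j(2t\sigma_j-20t^2)\mu_j(\ell_f)\le\mathbb Ee^{\mathfrak D_\nu}.$$

For the first inequality, replace $\mathbb EZ$ by an independent copy of $Z$ using Jensen's inequality. Swap corresponding summands at random, then separate the two copies by convexity. For the second, condition on the measures and draw $T_j$ from $\mu_j$, omitting index $j$ with the remaining probability. Then apply Jensen's inequality and (2) with $s=2|t|$.

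The sequence $\mathfrak D_n$ is nondecreasing, subadditive and at most $n/4$. Hence $\mathfrak D_\nu\le\mathfrak D_N(1+\nu/N)$, and

$$\ln\mathbb Ee^{\mathfrak D_\nu}\le\mathfrak D_N+\bar\nu\big(e^{\mathfrak D_N/N}-1\big)\le\mathfrak D_N(1+2\bar\nu/N).$$

For $u=\pm\eta/80$, choose $t$ with $t-10t^2=u$ and $|t|\le2|u|$. The expression in braces is then at least $u(Z-\mathbb EZ)-80u^2\mathbb EZ$. This proves the first statement. For the second, approximate $P_c$ by $\mathrm{Bin}(n,v_c/n)$ and apply Fatou's lemma. $\square$

## B. Generalization Bounds for the Empirical Minimizers

We may assume $\gamma N\ge32k$, since otherwise all our upper bounds are trivial. Put

$$n=2N/3,\qquad\lambda_c=n\rho(c),\qquad m=\lfloor\gamma N/(32k)\rfloor\ge\gamma N/(64k).$$

### B.1. A Split Formulation of the U-Statistic

Take two independent infinite streams of i.i.d. labeled points, one for pairs and one for negatives.

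Cut the negative stream into consecutive blocks. A block ends as soon as it contains, for every $c$, at least $k$ points with label other than $c$. Let $B_i^c$ be the first $k$ such points in block $i$. The blocks are i.i.d., and $B_i^c\sim\bar{\mathcal D}_c^k$.

**Lemma B.1.** With probability at least $1-e^{-\gamma N/128}$, the first $m$ blocks use at most $N/4$ points.

**Proof.** Group the stream into consecutive disjoint couples. Call a couple *mixed* if its labels differ, which has probability $1-\sum_c\rho(c)^2\ge\gamma$. Any $k$ mixed couples contain $k$ negatives for every class. By induction, block $i$ ends no later than the $(ki)$-th mixed couple. Since $km\le\frac12\gamma\lfloor N/8\rfloor$, the Chernoff bound for the first $\lfloor N/8\rfloor\ge N/16$ couples proves the claim. $\square$

Define

$$h_f(c,x,x')=\frac1m\sum_{i\le m}\ell_f(x,x',B_i^c),\qquad\theta_c(f)=\mathbb E_{(x,x')\sim\mathcal D_c^2}\,h_f(c,x,x').$$

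Take the first $J$ points of the pair stream, where $J$ is independent of both streams. Suppose that $J_c$ of them have label $c$. Arrange these, in order, into $\lfloor J_c/2\rfloor$ disjoint pairs, and let $\bar h_c(f)$ be the average of $h_f$ over the pairs. For a function $\phi$ with $\phi(0)=\phi(1)=0$, set

$$V_\phi(f)=\frac1n\sum_c\phi(J_c)\,\bar h_c(f).$$

We write $V=V_{\phi_0}$, where $\phi_0(j)=j(1-(-1/2)^{j-1})$. We have $0\le\phi_0(j)\le3\lfloor j/2\rfloor$. Also $|\phi_0(j)-j|\le1$, so $\phi_0$ is $3$-Lipschitz. Size-biasing gives

$$\mathbb E\phi_0(\mathrm{Bin}(r,\tfrac23))=\tfrac23r\,\mathbf 1\{r\ge2\},\qquad\mathbb E\phi_0(\mathrm{Poi}(\lambda_c))=\lambda_cw_c.\tag{3}$$

To couple the streams with $\mathcal S$, give each point of $\mathcal S$ an independent uniform key and a coin with heads probability $2/3$. In key order, send heads to the pair stream and tails to the negative stream. Extend both streams with fresh points. The number of heads $J\sim\mathrm{Bin}(N,2/3)$ is independent of the resulting streams.

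Let $E$ be the event that the first $m$ blocks use only points of $\mathcal S$. Lemma B.1 and Hoeffding's inequality give

$$\mathbb P(E^c)\le2e^{-\gamma N/128},\qquad\text{so}\qquad\|\mathbf 1_{E^c}\|_q\lesssim q/(\gamma N).\tag{4}$$

**Lemma B.2.** Under this coupling, for every $f$,

$$0\le\mathcal U_N(f)-\mathbb E[V(f)\mathbf 1_E\mid\mathcal S]\le\tfrac94\,\mathbb P(E^c\mid\mathcal S).$$

**Proof.** Consider a class with $N-N_c\ge k$. List the points of $\mathcal S$ outside class $c$, with tails before heads and each part in key order. Let $B^c$ be the first $k$. Given $\mathcal S$, this is a uniform ordered $k$-tuple of such points, independent of the keys and coins of class $c$.

Define $V'$ like $V$, summing only over these classes and replacing $h_f(c,x,x')$ by $\ell_f(x,x',B^c)$. Given $\mathcal S$ and $J_c$, each pair is uniform among the ordered pairs of class $c$. Thus (3) gives $\mathbb E[V'|\mathcal S]=\mathcal U_N$. Moreover, $0\le V'\le9/4$.

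On $E$, every class has $N-N_c\ge k$ and $B^c=B_1^c$. Now condition on $\mathcal S$, the coins and the order of the heads. The order of the tails is uniform, and exchanging blocks $1$ and $i$ is a bijection on the orders for which $E$ holds. Therefore $\mathbb E[V\mathbf 1_E|\mathcal S]=\mathbb E[V'\mathbf 1_E|\mathcal S]$, and the lemma follows. $\square$

Finally, Stirling's formula gives

$$\frac{\mathbb P(\mathrm{Bin}(N,2/3)=j)}{\mathbb P(\mathrm{Poi}(n)=j)}=\frac{\mathbb P(\mathrm{Poi}(N/3)=N-j)}{\mathbb P(\mathrm{Poi}(N)=N)}\le C.\tag{5}$$

Hence any bound on $[\,\cdot\,]_q$ proved for $J\sim\mathrm{Poi}(n)$ transfers to the coupling, up to a constant.

### B.2. Concentration of the Negatives and the Pairs

For weights $\omega_c\in[0,1]$ with maximum $\bar\omega>0$, put

$$\mathrm L^\omega=\sum_c\rho(c)\omega_c\mathrm L(\cdot|c),\qquad\Theta^\omega=\sum_c\rho(c)\omega_c\theta_c,\qquad\beta_A^\omega=\sum_c\rho(c)(1-A\omega_c)_+.$$

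**Lemma B.3.** For $\eta\in(0,1]$ and $A\ge1$,

$$[\pm(\Theta^\omega-\mathrm L^\omega)-\eta\mathrm L^\omega]_q\lesssim\bar\omega\,\frac{k(d+q)}{\eta\gamma N},\tag{6}$$

$$[(1-\eta)(\mathrm L-\beta_A^\omega)-A\Theta^\omega]_q\lesssim\frac{k(d+q)}{\eta\gamma N}.\tag{7}$$

If $\omega_c\ge x_c/(1+x_c)$ for all $c$, where $x_c=N'\rho(c)$, then $\beta_A^\omega\le R/(AN')$.

**Proof.** For (6), apply Lemma A.2 to the $m$ measures $\sum_c\rho(c)(\omega_c/\bar\omega)\,\mathcal D_c^2\otimes\delta_{B_i^c}$.

For (7), apply (6) to $\omega'_c=\min(1,A\omega_c)$. These weights satisfy $\mathrm L-\beta_A^\omega\le\mathrm L^{\omega'}$ and $\Theta^{\omega'}\le A\Theta^\omega$.

For the last claim, $A\omega_c<1$ implies $x_c(1-A\omega_c)\le x_c/(1+x_c)\le\omega_c<1/A$. Sum over $c$. $\square$

**Lemma B.4.** Let $J\sim\mathrm{Poi}(n)$ and $W=\Theta^w$. For $\eta\in(0,1]$,

$$[\pm(V-W)-\eta W]_q\lesssim\frac{d+q}{\eta N}.$$

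**Proof.** Condition on the blocks, and put $Y=\sum_c\phi_0(J_c)\theta_c$. The counts $J_c\sim\mathrm{Poi}(\lambda_c)$ are independent, and $\mathbb EY=nW$ by (3).

*Step 1: the counts.* Set $v_c=\lambda_c$ if $\lambda_c>1/2$, and $v_c=\lambda_c^2$ otherwise. Then $v_c\le\min(\lambda_c,2\lambda_cw_c)$. Let $J_c'$ be an independent copy of $J_c$, and let $P_c,P_c'\sim\mathrm{Poi}(v_c)$ be independent.

We claim that $|\phi_0(J_c)-\phi_0(J_c')|$ is stochastically dominated by $3|P_c-P_c'|$. For $\lambda_c>1/2$, this is the Lipschitz property. For $\lambda_c\le1/2$ and an integer $i\ge1$,

$$\mathbb P\big(|\phi_0(J_c)-\phi_0(J_c')|>3(i-1)\big)\le2\,\mathbb P(J_c\ge2i)\le\frac{2v_c^i}{(2i)!}\le2e^{-2v_c}\frac{v_c^i}{i!}\le\mathbb P(|P_c-P_c'|\ge i).$$

This proves the claim.

Both differences are symmetric, and $g(t)+g(-t)$ is nondecreasing in $t\ge0$ for convex $g$. Together with Jensen's inequality, this gives

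$$\mathbb Eg\big(\pm(\phi_0(J_c)-\mathbb E\phi_0(J_c))\big)\le\mathbb Eg\big(3(P_c-P_c')\big)\qquad\text{for all convex }g.$$

Apply this comparison one class at a time. Put $Z=\sum_cP_c\theta_c$ and $Z'=\sum_cP_c'\theta_c$. Since $\mathbb EZ\le2nW$, the Poisson case of Lemma A.2 yields

$$[\pm(Y-nW)-\eta nW]_q\le\big[3(Z-Z')-\tfrac\eta2\,\mathbb EZ\big]_q\lesssim(d+q)/\eta.$$

*Step 2: the points.* Given the counts, $nV/3$ is a sum over at most $J/2$ independent pairs, and its mean is $Y/3$. Each pair contributes a measure of mass $\phi_0(J_c)/(3\lfloor J_c/2\rfloor)\le1$. Apply Lemma A.2 conditionally, and use $\|J\|_q\le2N+q$ and $\mathfrak D_N\le N$. We obtain

$$[\pm(nV-Y)-\eta Y]_q\lesssim(d+q)/\eta.$$

The two steps combine through the identity

$$\pm(nV-nW)-3\eta nW=\{\pm(nV-Y)-\eta Y\}+\{\pm(Y-nW)-\eta nW\}+\eta\{(Y-nW)-nW\}.$$

Replacing $\eta$ by $\eta/3$ finishes the proof. $\square$

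### B.3. Proof of the Main Results

**Proof of Theorem 5.1.** Let $0<\eta\le1/4$. By (7), Lemma B.4 and (5),

$$[(1-\eta)^2(\mathrm L-\beta_A)-AV]_q\lesssim\frac{d+q}{\eta\widetilde N_A}.$$

Since $\mathrm L\le1$, replacing $V$ by $V\mathbf 1_E$ costs at most $\|\mathbf 1_{E^c}\|_q$. Now take conditional expectations given $\mathcal S$. By (4) and Lemma B.2,

$$[(1-\eta)^2(\mathrm L-\beta_A)-A\,\mathcal U_N]_q\lesssim\frac{d+q}{\eta\widetilde N_A}.\tag{8}$$

*Bound in expectation.* For fixed $f$, conditioning on $N_c$ gives

$$\mathbb E\,\mathcal U_N(f)\le\sum_c\rho(c)\big(1-(1-\rho(c))^{N-1}\big)\mathrm L(f|c)\le\mathrm L^w(f)+1/N.$$

The last step uses $e^{-x}-(1-x/N)^N\le x^2e^{-x}/N\le1/N$ for $0\le x\le N$. Combine this with (8) at $q=1$ and with $\mathcal U_N(\widehat f_{\mathcal U})\le\mathcal U_N(f)$. Taking the infimum over $f$,

$$(1-\eta)^2\big(\mathbb E\,\mathrm L(\widehat f_{\mathcal U})-\beta_A\big)\le L_A+C\Gamma/\eta.$$

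Choose $\eta=\frac14\min(1,\sqrt{\Gamma/L_A})$.

*Bound in probability.* Apply (6) and Lemma B.4 to the one-element class $\{f\}$, for which $d=1$ is allowed. With (4), (5) and Lemma B.2, this gives

$$\big\|\big(A\,\mathcal U_N(f)-(1+\eta)^2A\,\mathrm L^w(f)\big)_+\big\|_q\lesssim\frac{Aq}\eta\Big(\frac1N+\frac{w_{\max}k}{\gamma N}\Big)+\frac{Aq}{\gamma N}.\tag{9}$$

If $\gamma<1/2$, then $w_{\max}>1/3$. Hence $1/\gamma\le2+3w_{\max}/\gamma$ in all cases, and the last term is absorbed. Add (8) and (9), and let $A\,\mathrm L^w(f)$ tend to $L_A$:

$$\big\|\big((1-\eta)^2(\mathrm L(\widehat f_{\mathcal U})-\beta_A)-(1+\eta)^2L_A\big)_+\big\|_q\lesssim\Gamma/\eta.$$

A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}\le\delta$. The same formula for $\eta$ completes the argument. If $L^*=0$, then $\min_f\mathcal U_N(f)=0$ almost surely, so (9) is not needed. $\square$

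**Proof of Corollary 5.2.** We use $w_c\ge N\rho(c)/(1+N\rho(c))$ throughout.

(i) If $(A+1)w_c<1$, then $\rho(c)<1/(AN)$. Apply Theorem 5.1 with $A+1$ and optimize over $A$.

(ii) All the $w_c$ are equal. Take $A=1/w_c\le1+R/N$. Then $L_A=L^*$, $\beta_A=0$, $Aw_{\max}=1$ and $\widetilde N_A\gtrsim N_*$.

(iii) Lemma B.3 gives $\beta_A\le R/(AN)$. Put $L'=L^*+d/N$. If $R/N\le L'$, take $A=1$. Otherwise, take $A=\sqrt{R/(NL')}$ and use $\sqrt{L_A\Gamma}\le AL^*+\Gamma$. In both cases,

$$\mathbb E\,\mathrm{ER}(\widehat f_{\mathcal U})\lesssim\sqrt{L^*\Delta}+\Delta+\min\big\{R/N,\sqrt{L'R/N}\big\}.$$

Finally, $\sqrt{L'R/N}\le\sqrt{L^*R/N}+\sqrt{dR}/N$. $\square$

**Proof of Theorem 5.3.** Multiply the sub-sampled risk by $\sum_cN_c/N\le1$, where the sum is over classes that have a valid tuple. Call the result $\mathcal U'$, with $\mathcal U'=0$ if there is no such class. It is minimized by $\widehat f_{\rm sub}$, and $\mathbb E[\mathcal U'|\mathcal S]=\mathcal U_N$. Lemma A.2, applied given $\mathcal S$, shows that

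$$[\pm(\mathcal U'-\mathcal U_N)-\eta\,\mathcal U_N]_q\lesssim\frac{d+q}\eta\Big(\frac1M+\frac1N\Big).$$

Thus (8) and (9) hold for $\mathcal U'$, with $(1\pm\eta)^3$ in place of $(1\pm\eta)^2$ and an additional error of order $A(d+q)/(\eta M)$. The rest of the proof is unchanged. $\square$

## C. Upper Bounds in Theorem 5.4

Corollary 5.2 covers parts (i) and (ii). For (iii), put $H=\min(R,NL)/d$. If $H\le e^4$, then $\Lambda\asymp1$ and Corollary 5.2(iii) suffices. Otherwise, set

$$z=\tfrac14\ln H\ge1,\qquad B=2e^z,\qquad\text{so that}\qquad z\asymp\Lambda,\quad B^2z^2\le4H.$$

**The estimator.** Let $\phi(0)=0$ and

$$\phi(j)=j(1-b_{j-1})\quad(j\ge1),\qquad b_j=\frac{2(-4z)^jj!}{(2j+2)!}.$$

Let $\widetilde f$ minimize $V_\phi$ with $J\sim\mathrm{Poi}(n)$. The learner uses the first $\lfloor3N/4\rfloor$ points as the pair stream and the rest as the negative stream. If either runs out, it returns an arbitrary function.

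By Chebyshev's inequality and Lemma B.1, this failure has probability $O(1/(\gamma N))$. We may therefore analyze infinite streams. Lemmas B.1, B.3 and B.4 use only $\max_c\rho(c)\le1-\gamma$, so they apply here.

**Bias.** Summing the power series gives $\mathbb E\phi(J_c)=\lambda_c\omega_c$, where

$$\omega_c=1-e^{-\lambda_c}\,\frac{\sin^2\sqrt{z\lambda_c}}{z\lambda_c}\in[1-e^{-\lambda_c},1].$$

In particular, $w_c\le\frac32\omega_c$ and $\mathbb EV_\phi(\widetilde f)\le\inf_f\mathrm L^\omega(f)\le L^*$. The elementary inequality $\sin^2y/y^2\le1/(1+y^2/3)$ allows $N'=2zN/9$ in Lemma B.3. Hence $\beta_A^\omega\lesssim R/(AzN)$.

**Fluctuation.** Since $(2j+1)!\ge4^j(j!)^2$, we have $(j+1)|b_j|\le z^j/j!\le e^z$. Thus $\psi=\phi-\phi_0$ vanishes at $0$ and $1$ and satisfies $|\psi|\le B$. Write

$$V_\psi=\frac Bn(Z_+-Z_-),\qquad Z_\pm=\sum_c\frac{\psi_\pm(J_c)}B\,\bar h_c,$$

where $\psi_\pm$ are the positive and negative parts of $\psi$.

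Given the blocks, each $Z_\pm$ satisfies the hypotheses of Lemma A.2 with $\bar\nu\le n$. Since $\mathbb P(J_c\ge2)\le\lambda_c(1-e^{-\lambda_c})\le\lambda_c\omega_c$, their conditional means sum to at most $\min(R,n\Theta^\omega)$. Apply Lemma A.2 with parameter $\zeta/B$ and add the bound of Lemma B.4. For $\eta,\zeta\in(0,1]$,

$$\big[(1-\eta)\Theta^\omega-\zeta\min(R/n,\Theta^\omega)-V_\phi\big]_1\lesssim\frac dN\Big(\frac1\eta+\frac{B^2}\zeta\Big).\tag{10}$$

**Case $L\le R/(zN)$.** Take $\eta=\zeta=1/4$. Since $B^2d/N\le4L$, (10) gives $\mathbb E\,\Theta^\omega(\widetilde f)\lesssim L$. By (7),

$$\mathbb E\,\mathrm L(\widetilde f)\lesssim AL+\frac R{AzN}+\Delta.$$

The choice $A=\sqrt{R/(zNL)}\ge1$ gives $\sqrt{LR/(zN)}+\Delta$.

**Case $L>R/(zN)$.** Take $A=1$ and $\zeta=1/z$. Then $B^2zd/N\le4R/(zN)$. For $\eta\le1/4$, (7) and (10) give

$$\mathbb E\,\mathrm{ER}(\widetilde f)\lesssim\eta L+\frac\Delta\eta+\frac R{zN}.$$

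Optimizing $\eta$ completes the proof. $\square$

## D. Lower Bounds in Theorem 5.4

We use $\ell(v)=\min\{1,\max_i(1-v_i)_+\}$ and classes $\mathcal F=\{f_\tau:\tau\in\{\pm1\}^d\}$, so $\mathfrak D_N\le d$. Vectors $e_\bullet$ with distinct subscripts are orthonormal.

The data distribution depends on a uniform $\sigma\in\{\pm1\}^d$ and possibly on further random parameters. Write $f_{\widehat\tau}$ for the learner's output. We use Assouad's argument in the following form. If flipping $\sigma_i$ always changes the marginal law of the data by at most $1/2$ in total variation, then $\mathbb P(\widehat\tau_i\ne\sigma_i)\ge1/4$.

### D.1. Rare Hard Negatives

**Lemma D.1.** For every $\rho$ and $L$, $\ \mathfrak M(\{\rho\},L)\gtrsim\min\{1,\sqrt{L\Delta}+\Delta\}$.

**Proof.** Partition $\mathcal C$ into $\mathcal C_0$ and $\mathcal C_1$. If a largest class has mass at least $1/3$, let it form $\mathcal C_0$. Otherwise, choose $\mathcal C_0$ with mass in $[1/3,2/3]$. In both cases,

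$$\rho(\mathcal C_0)\ge\tfrac13,\qquad\rho(\mathcal C_1)\le\gamma,\qquad r_c:=\frac{\rho(\mathcal C_1)}{1-\rho(c)}\in[\tfrac13,1]\quad(c\in\mathcal C_0).$$

A class $c\in\mathcal C_0$ consists of one point, which every $f_\tau$ maps to $e_c+e_0$.

An input of class $c\in\mathcal C_1$ consists of $c$ and a mark. The mark is $(i,y)\in[d]\times\{\pm1\}$ with probability $p(1+\epsilon y\sigma_i)/(2d)$, and is blank with probability $1-p$. Call the marks $(i,-\tau_i)$ *bad* for $\tau$. The function $f_\tau$ maps the input to $3e_c+2e_0$ if its mark is bad, and to $3e_c$ otherwise.

The loss is $1$ if the anchor's class is in $\mathcal C_0$ and some negative is bad. Otherwise it is $0$. Therefore

$$\mathrm L(f_\tau)=\sum_{c\in\mathcal C_0}\rho(c)\big(1-(1-r_cu)^k\big),\qquad u=\frac{p(1-\epsilon)}2+\frac{p\epsilon}d\,\#\{i:\tau_i\ne\sigma_i\}\le p.$$

For $kp\le1/2$, the derivative in $u$ lies in $[k/18,k]$. In particular, $L^*\le kp(1-\epsilon)/2$.

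For neighboring values of $\sigma$, the one-point Hellinger affinity is at least $1-\gamma p\epsilon^2/d$. The total variation between the samples is thus at most $\sqrt{2kp\epsilon^2/\Delta}$. If $kp\epsilon^2\le\Delta/8$, the expected excess risk is at least $kp\epsilon/72$.

For $L<\Delta$, take $\epsilon=1$ and $kp=\min(1,\Delta)/8$. For $L\ge\Delta$, take $\epsilon=\sqrt{\Delta/L}$ and $kp=L/8$. $\square$

### D.2. Rare Classes

Inputs are now pairs $(c,a)$ with $a\in\{0,1\}^2$. Each class has a *type*. In a class of type $+1$, the coordinate $a_1$ equals a fair bit drawn once for that class, and $a_2$ is uniform. Type $-1$ exchanges the two coordinates. A single point of a class is uniform under both types, so it reveals nothing about the type.

Fix disjoint sets of classes $I_1,\dots,I_d$. For $c\in I_i$, let $f_\tau(c,a)=e_{c,a_1}$ if $\tau_i=1$, and $f_\tau(c,a)=e_{c,a_2}$ otherwise. For all other classes, let $f_\tau(c,a)=e_{c,0}$. Negatives are orthogonal to the anchor, so

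$$\mathrm L(f_\tau)=\frac12\sum_i\sum_{c\in I_i}\rho(c)\,\mathbf 1\{\mathrm{type}(c)\ne\tau_i\}.\tag{11}$$

**Proof of the lower bound in (i).** Write $\Psi=\Psi(\rho)$. By Lemma D.1, it suffices to prove a bound of order $\Psi$ when $\Psi>4d/N$. Put $A=N\Psi/(2d)>2$.

By the definition of $\Psi$, the classes with $\rho(c)\le1/(AN)$ have total mass at least $Ad/N$. From them, greedily form $I_1,\dots,I_d$, each with mass in $[A/(2N),A/N]$. Give every class of $I_i$ the type $\sigma_i$. Then $L^*=0$.

The probability that some class of $I_i$ appears at least twice is at most $\frac{N^2}2\sum_{c\in I_i}\rho(c)^2\le\frac12$. This bounds the required total variation. By (11), the expected risk is at least $d\cdot\frac14\cdot\frac A{4N}=\Psi/32$. $\square$

**Random types.** In the next two proofs, each $I_i$ has $r$ classes. These classes receive i.i.d. pairs $(\lambda_c,\xi_c)\in[0,\infty)\times\{\pm1\}$, independent of $\sigma$, and $c\in I_i$ has type $\xi_c\sigma_i$. The other classes have fixed $\lambda_c$. We set $\rho(c)=\lambda_c/\sum_{c'}\lambda_{c'}$. By (11),

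$$\mathrm{ER}(f_{\widehat\tau})\ge\mathrm L(f_{\widehat\tau})-\mathrm L(f_\sigma)=\frac X{2\sum_c\lambda_c},\qquad X=\sum_i\mathbf 1\{\widehat\tau_i\ne\sigma_i\}\sum_{c\in I_i}\lambda_c\xi_c.$$

Suppose that $\mathbb E\lambda\xi\ge0$ and that the total variation condition holds. Centering each inner sum and applying Cauchy–Schwarz gives

$$\mathbb EX\ge d\Big(\frac r4\,\mathbb E\lambda\xi-\sqrt{r\,\mathbb E\lambda^2}\Big).\tag{12}$$

**Proof of the lower bound in (ii).** Put $y=dR/N^2$. For uniform $\rho$, we have $\Psi(\rho)\ge\min(1,y)$. By part (i) and Lemma D.1, it remains to prove a bound of order $\sqrt{Ly}$ when $y\le L$ and $R\ge23N$.

Take all $\lambda_c=1$, $r=\lfloor LR/d\rfloor$ and $\mathbb E\xi=\epsilon:=\frac12\sqrt{y/L}$. Given the labels, only classes seen at least twice are affected by flipping $\sigma_i$. Each contributes Kullback–Leibler divergence at most $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. Their expected number in $I_i$ is at most $rN^2/(2R^2)\le L/(2y)$. The total divergence is thus at most $3/8$, and Pinsker's inequality gives total variation below $1/2$.

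Since $r\epsilon^2\ge R^2/(8N^2)\ge64$, (12) gives $\mathbb EX\ge dr\epsilon/8$. The expected excess risk is at least $dr\epsilon/(16R)\ge\sqrt{Ly}/64$. Finally, $L^*\le dr/(2R)\le L$ for every realization. $\square$

### D.3. Unknown Class Probabilities

**Lemma D.2.** Let $D\ge1$ be an integer and $0<t\le1/(400D)$. There is a finitely supported random pair $(\lambda,\xi)\in[0,\infty)\times\{\pm1\}$ such that

$$\mathbb E\lambda\xi\ge\frac t6,\qquad\mathbb E\lambda^2\le t^2,\qquad\mathbb E\lambda\mathbf 1\{\xi=-1\}\le67Dt^2,\qquad\sum_{j\ge2}\Big|\mathbb E\,\xi e^{-\lambda}\frac{\lambda^j}{j!}\Big|\le2t^2e^{-D}.$$

**Proof.** Put $\alpha=1/(100D)$. Let $x_0,\dots,x_D$ be the extremal points of the Chebyshev polynomial $T_D$, mapped affinely to $[\alpha,(1+4D^2)\alpha]\subset[0,D/20]$. Let $l_0,\dots,l_D$ be their Lagrange polynomials.

The point $t$ lies outside this interval, so the values $l_i(t)$ alternate in sign. The values of $T_D$ at its extremal points also alternate. Hence

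$$\sum_i|l_i(t)|\le T_D\big(1+\tfrac1{2D^2}\big)\le\cosh1<2.$$

The signed measure $\pi=\delta_t-\sum_il_i(t)\delta_{x_i}$ therefore has total absolute mass at most $3$. It annihilates all polynomials of degree at most $D$.

For each atom $u$ of $\pi$, let $(\lambda,\xi)=(u,\operatorname{sign}\pi(u))$ with probability $t^2|\pi(u)|/(3u^2)$. These probabilities sum to at most $1$. Put the remaining mass at $\lambda=0$. Then

$$\mathbb E\lambda\xi\ge\frac{t^2}3\Big(\frac1t-\frac2\alpha\Big),\qquad\mathbb E\lambda^2\le t^2,\qquad\mathbb E\lambda\mathbf 1\{\xi=-1\}\le\frac{2t^2}{3\alpha},$$

which gives the first three claims.

Moreover, $\mathbb E\xi\lambda^s=0$ for $2\le s\le D+2$, and $|\mathbb E\xi\lambda^s|\le t^2(D/20)^{s-2}$ for larger $s$. Expanding $e^{-\lambda}$, the sum in the last claim is at most

$$\sum_{s\ge D+3}\frac{2^s}{s!}\,|\mathbb E\xi\lambda^s|\le4t^2\sum_{s>D}\frac{(D/10)^s}{s!}\le4t^2\sum_{s>D}(e/10)^s\le2t^2e^{-D}.\qquad\square$$

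**Proof of the lower bound in (iii).** It suffices to bound $\mathfrak M(\mathcal P,L)$ below by each term, truncated at $1$. Lemma D.1 with $\rho=(1-\gamma,\gamma)$ gives the first two terms. It also covers the others when $r:=\lfloor(R-2)/d\rfloor<48^2$, because then $R\lesssim d$. Assume from now on that $r\ge48^2$.

For the third term, give $R-2$ classes the mass $p=\min\{\sqrt{d/R}/N,1/(2R)\}$ each, and split the rest equally between the other two. Considering $A\le1/(Np)$ and $A>1/(Np)$ separately shows that

$$\Psi(\rho)\ge\min\{(R-2)p,\ d/(N^2p)\}\gtrsim\min\{1,\sqrt{dR}/N\}.$$

Part (i) now applies.

For the last term, assume $L>0$. Let $\kappa\le1/400$ be a small absolute constant, and set

$$D=\lceil\Lambda\rceil,\qquad t=\kappa\min\Big\{\frac1D,\ \sqrt{\frac{NL}{RD}},\ \frac NR\Big\}.$$

Use random types with the law from Lemma D.2. Add two classes outside the groups, each with $\lambda_c=N/\kappa$. There are at most $R$ classes in total.

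Generate $\mathrm{Poi}(\lambda_c)$ points from each class, independently. Shuffle them and give the first $N$ to the learner. If there are fewer than $N$, define $\widehat\tau$ arbitrarily. Given the parameters and a total count of at least $N$, the learner receives an i.i.d. sample.

Flipping $\sigma_i$ affects a class of $I_i$ only through outcomes with $j\ge2$ points. For each such $j$, it moves probability $|\mathbb E\xi e^{-\lambda}\lambda^j/j!|$ from one type to the other. The total variation is therefore at most

$$2rt^2e^{-D}\le2\kappa^2\,\frac{\min(R,NL)}d\,e^{-D}\le\frac12.$$

By (12), $\mathbb EX\ge drt/48$.

Put $\Sigma=\sum_i\sum_{c\in I_i}\lambda_c$. Then $|X|\le\Sigma$ and $\|\Sigma\|_2\le drt\le\kappa N$. Let $\mathcal G$ be the event that $\Sigma\le N/\kappa$, that $\mathrm L(f_\sigma)\le L$, and that at least $N$ points are generated. By (11) and Lemma D.2,

$$\mathbb E\,\mathrm L(f_\sigma)\le\frac\kappa{4N}\cdot67RDt^2\le17\kappa^3L.$$

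Markov's and Chebyshev's inequalities now give $\mathbb P(\mathcal G^c)\le\kappa^2+17\kappa^3+2\kappa$. For small enough $\kappa$, Cauchy–Schwarz yields $\mathbb E[X\mathbf 1_{\mathcal G}]\ge drt/96$.

On $\mathcal G$, we have $\max_c\rho(c)\le1/2$ and $L^*\le L$, so the data distribution is admissible. Also $2N/\kappa\le\sum_c\lambda_c\le3N/\kappa$. Since the excess risk is nonnegative, $\mathrm{ER}(f_{\widehat\tau})\ge\kappa X_+/(6N)$ on $\mathcal G$. Consequently,

$$\mathfrak M(\mathcal P,L)\ge\frac{\kappa\,drt}{576N}\gtrsim\frac{Rt}N\asymp\min\Big\{\frac R{N\Lambda},\sqrt{\frac{LR}{N\Lambda}},1\Big\}.\qquad\square$$

## E. Applications to Common Function Classes

All covers in the next statement are in the maximum norm, on an arbitrary set of at most $N$ tuples.

**Proposition E.1.**

(i) $\mathfrak D_N\le\ln|\mathcal F|$.

(ii) If $\{\ell_f\}$ always has a $1/N$-cover of size at most $\mathcal N$, then $\mathfrak D_N\le2+\ln\mathcal N$.

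(iii) Suppose that, for every $\epsilon\in[1/(2N),1]$, the class $\{\sqrt{\ell_f}\}$ always has an $\epsilon$-cover of log-size at most $K^2/\epsilon^2$. Then $\mathfrak D_N\le4+64K^2\lceil\log_2N\rceil^2$.

**Proof.** For a finite set $\mathcal V$ of vectors and $a>0$, the bound $\cosh x\le e^{x^2/2}$ gives

$$\mathbb E\max_{v\in\mathcal V}\big(\langle\sigma,v\rangle-a\|v\|_2^2\big)\le\frac{\ln|\mathcal V|}{2a}.\tag{13}$$

Since $\ell_f^2\le\ell_f$, this proves (i). For (ii), clip the cover to $[0,1]$. Passing to the cover changes the offset sum by at most $2$.

For (iii), put $I=\lceil\log_2N\rceil$, $\epsilon_i=2^{-i}$ and $g=\sqrt{\ell_f}$. Shift each $\epsilon_i$-cover down by $\epsilon_i$ and clip it at $0$. This gives approximations with $(g-2\epsilon_i)_+\le g_i\le g$. Set $g_0=0$.

The remainder $g^2-g_I^2\le4/N$ contributes at most $4$. The increment $u_i=g_i^2-g_{i-1}^2$ satisfies $u_i^2\le64\epsilon_i^2\ell_f$ and ranges over at most $\exp(2K^2/\epsilon_i^2)$ vectors. Allocate a fraction $1/I$ of the offset to each level. By (13) with $v=su_i$ and $a=1/(64I\epsilon_i^2)$, each level contributes at most $64IK^2$. $\square$

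In both applications, we use the following fact. If representations have norm at most $G$ and each is moved by at most $\epsilon$, then every argument of $\ell$ moves by at most $4G\epsilon$.

**Linear Functions.** On $n$ inputs of norm at most $b$, the maps $x\mapsto Qx\in\mathbb R^p$ with $\|Q^\top\|_{2,1}\le a$ have an $\epsilon$-cover, in the maximum Euclidean distance, of log-size at most

$$64a^2b^2\epsilon^{-2}\ln\big((11ab/\epsilon+7)np\big)$$

(Ledent et al., 2021, as stated in Hieu and Ledent, 2025). Doubling the radius lets us choose the centers in $\mathcal F$.

The logistic loss $\ell_0$ satisfies $\|\nabla\ell_0\|_1=1-e^{-\ell_0}\le\sqrt{\ell_0}$. Hence $\sqrt{\ell_0}$ is $\frac12$-Lipschitz in the maximum norm, and this remains true after rescaling and clipping. Apply Proposition E.1(iii) with $n=N(k+2)$ and $G=s_0b$.

**Neural Networks.** Replacing one layer at a time shows that networks with weight matrices $(Q_l)$ and $(Q_l')$ differ on $\mathcal X$ by at most $G\sum_l\|Q_l-Q_l'\|_{\rm op}/s_l$. Cover layer $l$ at radius $s_l/(4NhG^2\,\mathrm{Lip}(\ell))$. By the volume bound, this gives a $1/N$-cover of the loss class with log-size at most $\mathcal W\ln(1+8NhG^2\,\mathrm{Lip}(\ell))$. Apply Proposition E.1(ii).
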